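# Spurious Local Solutions of Piecewise Convexification near Regular Points of Bilevel Programs

Claude

*Autonomous unpublished manuscript*

**Abstract** Piecewise convexification replaces a nonconvex follower by one convex follower for each box of a subdivision. Its convergence theory concerns global solutions. We determine how much of it survives for local solutions, for smooth programs near a *regular* point. This is an interior feasible point at which the follower's solution is unique and nondegenerate and has an injective derivative in the $n$ leader variables, the leader's objective has nonzero gradient in the follower's variables, and nonconvexity keeps the convexification parameters away from zero. Near a regular stationary point, every subdivision of sufficiently small mesh $h$ produces at least $ch^{-n}$ strict local solutions, on average over small linear perturbations of the leader's objective. If all box edges are comparable, the number is of exact order $h^{-n}$ without perturbation, and every nearby feasible point is a limit of local solutions. An explicit number $\theta$ decides, except when $\theta=1$, whether a regular point is such a limit for some subdivisions. A vanishing constraint slack $\varepsilon$ makes all regular limits stationary if $\varepsilon/h^2\to\infty$, but need not do so if $\varepsilon=O(h^2)$.

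**Keywords** Bilevel programs · Piecewise convexification · Spurious local solutions · Lower bounds

**Mathematics Subject Classification** 90C26 · 90C31 · 90C33

## 1 Introduction

Our subject is the bilevel program

$$\min_{x,y}F(x,y)\quad\text{s.t. } x\in X,\ y\in\psi(x),\tag{1}$$

in which $\psi(x)$ and $\varphi(x)$ denote the solution set and the optimal value of

$$\min_y f(x,y)\quad\text{s.t. } y\in Y.\tag{2}$$

The set $X\subset\mathbb R^n$ is compact, $Y\subset\mathbb R^m$ is a box, and $F,f$ are $C^\infty$.

When $f(x,\cdot)$ is nonconvex, the Karush-Kuhn-Tucker (KKT) conditions cannot in general replace (2) [10]. One can use the value function constraint $f(x,y)\le\varphi(x)$ instead [12], and approximate $\varphi$ by smoothing [9] or discretization [7, 11]. Li [8] subdivides $Y$, convexifies $f$ on each box by the $\alpha$BB method [2], and compares $y$ with the minimizers of the convexified problems. This gives a mathematical program with equilibrium constraints (MPEC). Under suitable assumptions, limits of its global solutions solve (1) as the mesh $h$ tends to zero [8, Theorem 3.1].

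The experiments in [8], however, use a local solver. It is natural to hope for a local version of the theorem, since the parent methods for semi-infinite programs need only stationary points of their subproblems [4, 16]; see also [15]. We show that the local version fails, and we measure the failure. The following results hold near a regular point (Definition 3.1, which requires $n\le m$).

- Near a regular stationary point, every sufficiently fine subdivision gives at least $ch^{-n}$ strict local solutions, on average over small linear perturbations of $F$. This holds for all box shapes and all admissible parameters, provided they are fixed before the perturbation (Theorem 4.1).
- For boxes with comparable edges, the number is of exact order $h^{-n}$ without averaging. The limits of these local solutions fill a neighborhood of the point in the feasible set (Theorem 4.2).
- For an arbitrary regular point, let $\theta$ be the normalized gradient length (15). The point is a limit of local solutions for some subdivisions if $\theta<1$, and for none if $\theta>1$. Stationarity means $\theta=0$. It is restored by a vanishing slack $\varepsilon$ with $\varepsilon/h^2\to\infty$ (Theorem 4.3).

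Other failures of local equivalence are known. Dempe and Dutta [3] found spurious local solutions of KKT reformulations caused by nonunique multipliers. In our setting the multipliers are unique. In [17], local minimizers of a gap penalty converge to a local maximizer. The discretization of Jiang et al. [7] is related to the relaxed bilevel program through global solutions. We know of no earlier count of the local solutions of piecewise convexifications, or description of their limits. The general effect, that small oscillations can trap a minimizer on a slope, is familiar from wiggly energies [1]. Our counting argument borrows the sliding paraboloids of the Alexandrov-Bakelman-Pucci method, as used in [13].

Section 2 contains two lemmas on continuous selections and recalls the method. Section 3 reduces the approximate problem to the leader's variables. The theorems are proved in Section 4, and Section 5 gives examples.

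## 2 Preliminaries

We write $\mathbb B(x,r)$ for a closed Euclidean ball and $|\xi|_Q=\langle\xi,Q\xi\rangle^{1/2}$.

### 2.1 Continuous Selections of Strongly Convex Functions

**Definition 2.1** Let $\mu>0$. A continuous function $D$ on a closed ball is a *$\mu$-selection* of smooth functions $q_1,\dots,q_K$ if $\nabla^2q_i\succeq2\mu I$ on the ball and the active set $\mathcal I(x)=\{i:q_i(x)=D(x)\}$ is never empty.

Clearly $\mathcal I(x)\subseteq\mathcal I(v)$ for $x$ near $v$. A continuous selection of finitely many smooth functions is locally Lipschitz [14, Chapter 4].

**Lemma 2.1** *Let $D$ be a $\mu$-selection, let $v$ be an interior point, and suppose that $D(x)\le D(v)+\langle b,x-v\rangle+o(|x-v|)$ as $x\to v$.*

*(i) If $\mathcal I(x)=\mathcal I(v)$, then $D(x)\ge D(v)+\langle b,x-v\rangle+\mu|x-v|^2$.*

*(ii) If the remainder is at most $\mu'|x-v|^2$ with $\mu'<\mu$, then there is $\delta>0$ such that $D(x)\le D(v)+\langle b,x-v\rangle-\delta|x-v|$ near $v$.*

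**Proof** (i) The vector $b$ is a convex combination of the $\nabla q_i(v)$, $i\in\mathcal I(v)$. Otherwise some $\xi$ satisfies $\langle\nabla q_i(v)-b,\xi\rangle>0$ for all these $i$, and the hypothesis fails along $\xi$. Take the same combination of the inequalities

$$q_i(x)\ge q_i(v)+\langle\nabla q_i(v),x-v\rangle+\mu|x-v|^2.\tag{3}$$

(ii) Suppose not. Compactness of the unit sphere and the Lipschitz property give a unit vector $\xi$ and $t_j\downarrow0$ with $D(v+t_j\xi)\ge D(v)+t_j\langle b,\xi\rangle-o(t_j)$. Along a subsequence, one index $i$ is active at all these points. Then $i\in\mathcal I(v)$ and $\langle\nabla q_i(v),\xi\rangle\ge\langle b,\xi\rangle$. By (3), $D(v+t_j\xi)\ge D(v)+t_j\langle b,\xi\rangle+\mu t_j^2$, a contradiction. $\square$

The next lemma surrounds an almost maximal point by a barrier.

**Lemma 2.2** *Let $D$ be a $\mu$-selection of at most $K$ functions on $\mathbb B(v,h)$, and put $\delta=2^{-K}/(12+12/\mu)$. If $D\le D(v)+\delta^2h^2$ on this ball, then $D<D(v)-\delta^2h^2$ on some sphere $|x-v|=s$ with $0<s\le h/2$.*

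**Proof** Let $\Sigma=\{x\in\mathbb B(v,h/2):D(x)\ge D(v)-\delta^2h^2\}$. For $x\in\Sigma$, choose a maximizer $\hat x$ of $D-|\cdot-x|^2$ on $\mathbb B(v,h)$. Then $|\hat x-x|\le\sqrt2\,\delta h$. Thus $\hat x$ is interior, and Lemma 2.1 applies there with $b=2(\hat x-x)$.

Suppose that $\mathcal I(\hat x_1)=\mathcal I(\hat x_2)$. Applying part (i) in both directions and adding gives $2\mu|\hat x_1-\hat x_2|\le4\sqrt2\,\delta h$. Therefore

$$|x_1-x_2|\le3(1+1/\mu)\delta h=2^{-K}h/4.$$

There are at most $2^K$ active sets, so $\{|x-v|:x\in\Sigma\}$ has measure at most $h/4$. Choose $s\in(0,h/2]$ outside this set. $\square$

### 2.2 The Piecewise Convexification

A *scheme* consists of a subdivision of $Y$ into finitely many full-dimensional boxes $Y^k$ with disjoint interiors, a slack $\varepsilon\ge0$, and parameters

$$\rho_k>\max\Big\{0,-\min_{X\times Y^k}\lambda_{\min}(\nabla^2_{yy}f)\Big\}.\tag{4}$$

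The mesh $h$ is the largest diameter of a box, and $c_k$ is the center of $Y^k$. Up to a constant, the $\alpha$BB term is $\frac{\rho_k}2|z-c_k|^2$. The $k$-th convex follower therefore has the unique, continuous solution

$$z_k(x)=\operatorname*{argmin}_{z\in Y^k}\Big\{f(x,z)+\frac{\rho_k}2|z-c_k|^2\Big\}.\tag{5}$$

Comparison with $c_k$, and the optimality condition in the direction $c_k-z_k(x)$, give

$$f(x,z_k(x))\le f(x,c_k),\qquad \rho_k|z_k(x)-c_k|\le|\nabla_yf(x,z_k(x))|.\tag{6}$$

For $a\in\mathbb R^n$ we study

$$\min_{x\in X,\ y\in Y}F(x,y)-\langle a,x\rangle\quad\text{s.t. } f(x,y)\le f(x,z_k(x))+\varepsilon\ \text{ for all }k.\tag{$P_a$}$$

The problem of [8] is the case $a=0$, $\varepsilon=0$. Its MPEC form has the $z_k$ and their multipliers as additional variables. The multipliers are the positive and negative parts of the gradient of the objective in (5). All additional variables are thus continuous functions of $x$, and the local solutions of the two forms correspond bijectively.

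## 3 Local Reformulation

**Definition 3.1** A feasible point $(\bar x,\bar y)$ of (1) is *regular* if:

- (A1) $\bar x\in\operatorname{int}X$, $\bar y\in\operatorname{int}Y$, $\psi(\bar x)=\{\bar y\}$, and $H:=\nabla^2_{yy}f(\bar x,\bar y)\succ0$;
- (A2) the $m\times n$ matrix $B:=\nabla^2_{yx}f(\bar x,\bar y)$ has rank $n$, and $\nabla_yF(\bar x,\bar y)\ne0$;
- (A3) $\nabla^2_{yy}f(x',\bar y)$ has a negative eigenvalue for some $x'\in X$.

By (A3) and (4), there is $\rho_0>0$ such that $\rho_k\ge\rho_0$ for every box meeting a fixed neighborhood of $\bar y$. This is our only use of (A3).

Fix a regular point. Near $\bar x$ we have $\psi(x)=\{y^*(x)\}$, where $y^*$ is smooth with derivative $J=-H^{-1}B$ at $\bar x$. Put

$$\Phi(x)=F(x,y^*(x)),\qquad M=B^\top H^{-1}B\succ0,\qquad \kappa=|\nabla_yF(\bar x,\bar y)|_{H^{-1}}>0.$$

Note that $|J\xi|_H=|\xi|_M$. The point is *stationary* if $\nabla\Phi(\bar x)=0$. We measure the error of a scheme by

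$$D(x)=2\Big(\min_kf(x,z_k(x))-\varphi(x)+\varepsilon\Big),\qquad d(x)=\sqrt{D(x)}.$$

The constraint of $(P_a)$ then reads $f(x,y)\le\varphi(x)+d(x)^2/2$.

Constants below may depend on the program and the point, but never on the scheme. Applying (6) and Taylor's formula to a box containing $y^*(x)$, we obtain, on a fixed neighborhood of $\bar x$,

$$2\varepsilon\le D(x)\le C_*h^2+2\varepsilon.\tag{7}$$

### 3.1 Elimination of the Follower's Variable

**Lemma 3.1** *There are a ball $U_0$ centered at $\bar x$, a number $t_0>0$, and smooth maps $\hat y,\Psi$ on a neighborhood of $U_0\times[0,t_0]$ such that*

$$\hat y(x,0)=y^*(x),\quad\Psi(x,0)=\Phi(x),\quad\Psi_t(\bar x,0)=-\kappa,\quad\Psi_t\le-\kappa/2,$$

*and the following holds. If $v\in\operatorname{int}U_0$ and $d(v)<t_0$, then $(v,y)$ is a (strict) local solution of $(P_a)$ if and only if $y=\hat y(v,d(v))$ and $v$ is a (strict) local minimizer of*

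$$V_a(x)=\Psi(x,d(x))-\langle a,x\rangle.$$

**Proof** The Morse lemma with parameters [6, Appendix C.6] gives smooth local coordinates $y=\chi(x,w)$ with $\chi(x,0)=y^*(x)$ and $f(x,\chi(x,w))=\varphi(x)+|w|^2/2$. Since $Y$ is compact and $\psi(\bar x)=\{\bar y\}$, for $x$ near $\bar x$ and small $t\ge0$ we have

$$\{y\in Y:f(x,y)\le\varphi(x)+t^2/2\}=\chi(x,\mathbb B(0,t)).\tag{8}$$

Let $G(x,w)=F(x,\chi(x,w))$. At $(\bar x,0)$ we have $\chi_w^\top H\chi_w=I$, so $|\nabla_wG|=\kappa$ there. Every local minimizer of $G(x,\cdot)$ on $\mathbb B(0,t)$ therefore satisfies

$$w=-t\,\nabla_wG(x,w)/|\nabla_wG(x,w)|.$$

By the implicit function theorem, this equation has a unique small solution $w(x,t)$, which is smooth. It is the only local minimizer, and hence the global one.

Put $\hat y=\chi(x,w(x,t))$ and $\Psi=G(x,w(x,t))$. The stated formulas follow after shrinking $U_0$ and $t_0$. The equivalence holds because $\hat y(x,d(x))$ is continuous in $x$ and is the unique local and global minimizer on the feasible fiber over $x$. $\square$

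For $v$ as in the lemma, the equation $\Psi(x,T(x))-\langle a,x\rangle=V_a(v)$ defines a smooth function $T$ near $v$ with $T(v)=d(v)$. Put $\Gamma_a=(a-\Psi_x)/\Psi_t$. Since $\Psi_t<0$,

$$\nabla T(v)=\Gamma_a(v,d(v)),\qquad\operatorname{sign}\big(V_a(x)-V_a(v)\big)=\operatorname{sign}\big(T(x)-d(x)\big).\tag{9}$$

### 3.2 Structure of the Relaxation Error

The main observation is that the curvature of the pieces of $D$ does not tend to zero with the error.

**Lemma 3.2** *There is $\mu>0$ with the following property. For every $\omega>0$ there are a closed ball $U\subset\operatorname{int}U_0$ centered at $\bar x$ and $\eta_0\in(0,t_0)$ such that, whenever $\max_Ud\le\eta_0$, the function $D$ is a $\mu$-selection on $U$ of functions $q$ satisfying*

$$q\ge2\varepsilon,\qquad\nabla^2q\preceq2(1+\omega)M.$$

*The functions are indexed by pairs $(k,E)$, where $E$ is a face of $Y^k$. At each $x$, some active pair has an index $k$ attaining the minimum in $D(x)$.*

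**Proof** Let $W=\mathbb B(\bar y,s)\subset Y$ and $U=\mathbb B(\bar x,r)$ with $r\le s$. For small $s$, we have $\nabla^2_{yy}f\succeq H/2$ on $U\times W$, and every box meeting $W$ has $\rho_k\ge\rho_0$.

For a face $E$ of $Y^k$ meeting $W$, possibly $Y^k$ itself, let $\zeta(x)$ minimize the objective of (5) over $W\cap\operatorname{aff}E$. By strong convexity, $\zeta$ is Lipschitz on $U$ with the constant $L=2\max_{X\times Y}\|\nabla^2_{yx}f\|/\lambda_{\min}(H)$. Choose $r<s/(4L)$ and $\eta_0$ so small that the sets (8) lie in $\mathbb B(\bar y,s/2)$ for $x\in U$ and $t\le\eta_0$.

Given $x_0\in U$, take $k$ attaining the minimum in $D(x_0)$, and the face $E$ that contains $z_k(x_0)$ in its relative interior. Then $z_k(x_0)$ lies in $\mathbb B(\bar y,s/2)$ and is stationary on $\operatorname{aff}E$, so it equals $\zeta(x_0)$. We keep only the pairs $(k,E)$ arising in this way. Then $D$ is a continuous selection of the functions

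$$q(x)=2\big(f(x,\zeta(x))-\varphi(x)+\varepsilon\big)\ge2\varepsilon.$$

For each such pair, $|\zeta(x)-\bar y|\le s/2+2Lr<s$ throughout $U$. Let the orthonormal columns of $Z$ span the directions of $E$. Then

$$Z^\top\big(\nabla_yf(x,\zeta)+\rho_k(\zeta-c_k)\big)=0,$$

so $\zeta$ is smooth. Put $\tilde R=Z\big(Z^\top(\nabla^2_{yy}f+\rho_kI)Z\big)^{-1}Z^\top$, with $\tilde R=0$ for a vertex. Differentiating once and twice gives

$$\zeta'=-\tilde R\,\nabla^2_{yx}f,\qquad\zeta''[\xi,\xi]=-\tilde R\,(\nabla_yf)''[(\xi,\zeta'\xi),(\xi,\zeta'\xi)].$$

Both derivatives are bounded independently of the scheme, because $\|\tilde R\|\le2/\lambda_{\min}(H)$.

Define $R$ like $\tilde R$, with $H$ in place of $\nabla^2_{yy}f$. Uniformly in the scheme, $\tilde R-R=O(s)$ and $\nabla_yf(x,\zeta)=O(s)$. Also $\nabla^2\varphi=\nabla^2_{xx}f(\bar x,\bar y)-M+O(s)$. The chain rule now yields

$$\begin{aligned}\tfrac12\nabla^2q[\xi,\xi]&=|\xi|_M^2-2\langle B\xi,RB\xi\rangle+|RB\xi|_H^2+O(s)|\xi|^2\\&=\big|(I-H^{1/2}RH^{1/2})H^{-1/2}B\xi\big|^2+O(s)|\xi|^2.\end{aligned}$$

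Since $0\preceq R\preceq(H+\rho_0I)^{-1}$, the eigenvalues of $I-H^{1/2}RH^{1/2}$ lie in $[\gamma,1]$, where $\gamma=\rho_0/(\rho_0+\|H\|)$. The main term thus lies between $\gamma^2|\xi|_M^2$ and $|\xi|_M^2$. Take $\mu=\gamma^2\lambda_{\min}(M)/2$ and $s$ sufficiently small. $\square$

## 4 Number and Limits of Local Solutions

For the first two theorems, fix $U$ and $\eta_0$ from Lemma 3.2 with $\omega=1$, and call $\eta=\max_Ud$ the *error* of the scheme. By (7), $\eta^2\le C_*h^2+2\varepsilon$.

A local minimizer $v$ of $V_a$ is *sharp* if $V_a(x)\ge V_a(v)+\delta|x-v|$ near $v$ for some $\delta>0$. Let $N_\sigma(a)$ be the number of sharp local minimizers in $\mathbb B(\bar x,\sigma)$. Each gives a strict local solution of $(P_a)$.

**Theorem 4.1** *Let $(\bar x,\bar y)$ be regular and stationary. There are $c,\sigma_0>0$ such that, for $0<\sigma\le\sigma_0$ and every scheme with $\eta\le c\sigma^2$,*

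$$\frac1{\operatorname{vol}\mathbb B(0,\sigma)}\int_{\mathbb B(0,\sigma)}N_\sigma(a)\,da\ \ge\ c\Big(\frac{\sigma^2}{\eta}\Big)^n.$$

*In particular, for fixed $\sigma$ and small $h,\varepsilon$, the mean is at least a positive multiple of $(h^2+\varepsilon)^{-n/2}$.*

**Proof** Let $O_v$ be the set of $a$ for which $v$ is a sharp local minimizer of $V_a$. It is open, so it contains a rational vector if it is nonempty. Each $V_a$ has at most countably many strict local minimizers. Hence only countably many $O_v$ are nonempty, and $N_\sigma=\sum_{v\in\mathbb B(\bar x,\sigma)}\mathbf 1_{O_v}$ is measurable.

Since $\Psi_x(\bar x,0)=0$, there is $C_0\ge2$ such that, for small $\beta>0$,

$$|\Psi_x|+\beta|\Psi_t|\le C_0\beta\quad\text{on }\mathbb B(\bar x,2\beta)\times[0,\beta^2].\tag{10}$$

Put $\beta=\sigma/C_0$. Taking $\sigma_0$ and $c$ small, we may assume that $\mathbb B(\bar x,\sigma)\subset\operatorname{int}U$ and $\eta\le\beta^2<\min\{\mu,\eta_0\}$.

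For $v\in U$, let $Q_v$ be the closed set of $p\in\mathbb B(\bar x,\beta)$ for which $v$ maximizes $D-\beta^2|\cdot-p|^2$ on $U$. These sets cover $\mathbb B(\bar x,\beta)$. Let $p\in Q_v$. Comparison with $x=p$ gives

$$|v-p|\le d(v)/\beta\le\beta,\tag{11}$$

so $v\in\mathbb B(\bar x,2\beta)$. Lemma 2.1(ii), with $\mu'=\beta^2$, gives $\delta>0$ such that near $v$

$$D(x)\le D(v)+2\beta^2\langle v-p,x-v\rangle-\delta|x-v|.$$

It follows that $d(v)>0$, since otherwise $v=p$ and $D$ would take negative values. By concavity of the square root, for some $\delta'>0$,

$$d(x)\le d(v)+\langle b,x-v\rangle-\delta'|x-v|,\qquad b=\frac{\beta^2(v-p)}{d(v)}.$$

As $\Psi$ is smooth and $\Psi_t\le-\kappa/2$, this shows that

$$a_v(p):=\Psi_x(v,d(v))+\Psi_t(v,d(v))\,b\in O_v.$$

By (11), $|b|\le\beta$, so (10) gives $|a_v(p)|\le\sigma$.

In particular, only countably many $Q_v$ are nonempty. For fixed $v$, the map $p\mapsto a_v(p)$ is a translated dilation with ratio $|\Psi_t|\beta^2/d(v)\ge\kappa\beta^2/(2\eta)$. Therefore

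$$\int_{\mathbb B(0,\sigma)}N_\sigma\,da\ge\sum_v\operatorname{vol}a_v(Q_v)\ge\Big(\frac{\kappa\beta^2}{2\eta}\Big)^n\operatorname{vol}\mathbb B(\bar x,\beta).$$

Divide by $\operatorname{vol}\mathbb B(0,\sigma)$ and decrease $c$ if necessary. $\square$

**Remark 4.1** If $\nabla^2\Phi(\bar x)$ is nonsingular, the perturbed bilevel program has just one stationary point near $\bar x$ for small $a$. Theorem 4.1 also holds, without (A3), when the $z_k$ are finitely many fixed points of $Y$, as in plain discretization. In that case $\zeta$ is constant and $R=0$ in Lemma 3.2.

The next theorem shows that the exponent $n$ cannot be increased. It also removes the averaging for boxes with comparable edges.

**Theorem 4.2** *Let $(\bar x,\bar y)$ be regular and stationary, and let $A\ge1$. There are $r,h_0,C>0$ such that the following holds for every $|a|\le r$ and every scheme with $h\le h_0$, $\varepsilon\le Ah^2$ and all box edges at least $h/A$.*

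*(i) Every $p\in\mathbb B(\bar x,r)$ lies within $Ch$ of the $x$-component of a local solution of $(P_a)$.*

*(ii) The number of local solutions with $x\in\mathbb B(\bar x,2r)$ lies between $h^{-n}/C$ and $Ch^{-n}$.*

*If $m=1$ and $\varepsilon=0$, then (i) holds without the condition on the edges.*

**Proof** We choose $r$ small, with $\mathbb B(\bar x,3r)\subset U$, and then $h_0$ small. By (7), $\eta\le C_1h$.

Consider a ball $\mathbb B(v,h)\subset U$. By (8), every box attaining the minimum in $D$ somewhere on it lies in a ball of radius $O(h)$ about $y^*(v)$. Each box has volume at least $(h/A)^m$ and has $3^m$ faces. Thus $D$ is a $\mu$-selection of at most $K$ functions on $\mathbb B(v,h)$, with $K$ independent of $v$ and of the scheme.

(i) Take $\delta$ from Lemma 2.2, and $\beta>0$ with $2C_1\beta+\beta^2\le\delta^2$. Let $v$ maximize $D-\beta^2|\cdot-p|^2$ on $U$. Then $|v-p|\le C_1h/\beta$, so $\mathbb B(v,h)\subset\mathbb B(\bar x,2r)$ for small $h$. On $\mathbb B(v,h)$,

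$$D\le D(v)+2\beta^2|v-p|h+\beta^2h^2\le D(v)+\delta^2h^2.$$

On the sphere supplied by Lemma 2.2, $d(v)-d(x)\ge\delta^2h/(2C_1)$. Hence

$$V_a(x)-V_a(v)\ge\frac{\kappa\delta^2h}{4C_1}-h\sup|\Psi_x-a|,\tag{12}$$

where the supremum is over $\mathbb B(\bar x,2r)\times[0,C_1h]$. This supremum is $O(r+h)$, so (12) is positive for small $r,h_0$. The sphere therefore encloses a local minimizer of $V_a$.

(ii) The lower bound follows from (i) by comparing volumes. For the upper bound, we may assume that $|\Gamma_a|^2\le\mu/2$ on $\mathbb B(\bar x,2r)\times[0,C_1h]$. Cover $\mathbb B(\bar x,2r)$ by $O(h^{-n})$ open balls of radius $h$.

Let $v_1,v_2\in\mathbb B(\bar x,2r)$ be local minimizers in one of these balls, with the same active set among its $K$ functions. Write $d_i=d(v_i)$, $b_i=\Gamma_a(v_i,d_i)$ and $\Delta=v_2-v_1$. By (9), $D\le T^2$ near $v_1$. Lemma 2.1(i) gives

$$d_2^2\ge d_1^2+2d_1\langle b_1,\Delta\rangle+\mu|\Delta|^2\ge(d_1+\langle b_1,\Delta\rangle)^2+\tfrac\mu2|\Delta|^2.$$

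Factor the difference of squares, use $d_2\le\eta$, and then exchange the two points. This yields

$$d_2-d_1-\langle b_1,\Delta\rangle\ge\frac{\mu|\Delta|^2}{4\eta},\qquad d_1-d_2+\langle b_2,\Delta\rangle\ge\frac{\mu|\Delta|^2}{4\eta}.\tag{13}$$

In particular $|d_1-d_2|\le\sqrt\mu\,|\Delta|$. Since $\Gamma_a$ is Lipschitz uniformly in $a$, we get $|b_2-b_1|\le C_2|\Delta|$. Adding the inequalities (13) gives

$$\frac{\mu|\Delta|^2}{2\eta}\le C_2|\Delta|^2.\tag{14}$$

For small $h$ this forces $\Delta=0$. Each ball of the cover thus contributes at most $2^K$ local minimizers.

Finally, let $m=1$ and $\varepsilon=0$. Then $n=1$ and $y^*$ is a local diffeomorphism. If $v\in\mathbb B(\bar x,2r)$ and $y^*(v)$ is a center, then $D(v)=0$ by (6). Every active $q\ge0$ is minimal at $v$, so $d(x)\ge\sqrt\mu\,|x-v|$ near $v$. Since $|\Gamma_a|<\sqrt\mu$, (9) shows that $v$ is a strict local maximizer of $V_a$. Consecutive centers are at most $h$ apart, and a local minimizer lies between any two strict local maximizers. This proves (i). $\square$

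By Lemma 3.1 and part (i), every feasible point with $x\in\mathbb B(\bar x,r)$ is a limit of local solutions along every sequence of such schemes with $h\to0$. We now ask how far from stationarity a limit can be. For a regular point, define

$$\theta=\frac{|\nabla\Phi(\bar x)|_{M^{-1}}}{\kappa}=\frac1\kappa\max_{|\xi|_M=1}\langle\nabla\Phi(\bar x),\xi\rangle.\tag{15}$$

**Theorem 4.3** *Let $(\bar x,\bar y)$ be regular.*

*(i) Suppose that local solutions $(x_j,y_j)$ of $(P_0)$, for schemes with $h_j,\varepsilon_j\to0$, converge to $(\bar x,\bar y)$. Then $\theta\le1$. If also $\varepsilon_j/h_j^2\to\infty$, then $\theta=0$.*

*(ii) If $\theta<1$, there are subdivisions with $h\to0$ such that, for $\varepsilon=0$ and any parameters satisfying (4), local solutions of $(P_0)$ converge to $(\bar x,\bar y)$.*

**Proof** (i) Put $\tau_j=\big(C_*h_j^2/(C_*h_j^2+2\varepsilon_j)\big)^{1/2}$. Choose $\xi$ with $|\xi|_M=1$ and $\langle\nabla\Phi(\bar x),\xi\rangle=-\theta\kappa$. Fix $\omega>0$ and apply Lemma 3.2 for large $j$.

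Let $q$ be active at $x_j$, and put $e=(q(x_j)-2\varepsilon_j)^{1/2}$. By (7), $e\le\tau_jd(x_j)$. As in Glaeser's inequality [5], we use

$$0\le q(x_j+s\xi)-2\varepsilon_j\le e^2+s\langle\nabla q(x_j),\xi\rangle+(1+\omega)s^2.$$

Take $s=e/\sqrt{1+\omega}$, which keeps the point in $U$ for large $j$. If $e=0$, let $s\downarrow0$ instead. In both cases $\langle\nabla q(x_j),\xi\rangle\ge-2\sqrt{1+\omega}\,e$. Consequently, as $s\downarrow0$,

$$d(x_j+s\xi)\ge d(x_j)-\sqrt{1+\omega}\,\tau_js-o(s),$$

which is trivial if $d(x_j)=0$.

By (9), local minimality now implies $\langle\Gamma_0(x_j,d(x_j)),\xi\rangle\ge-\sqrt{1+\omega}\,\tau_j$. The left side tends to $-\theta$. Letting $\omega\downarrow0$ gives $\theta\le\liminf\tau_j$, and both claims follow.

(ii) We construct subdivisions indexed by $t\downarrow0$, using three estimates. First, for bounded $\xi$ and $d(\bar x+t\xi)=O(t)$,

$$V_0(\bar x+t\xi)=\Phi(\bar x)+t\langle\nabla\Phi(\bar x),\xi\rangle-\kappa d(\bar x+t\xi)+o(t).\tag{16}$$

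Second, if some box has center $\bar y+tp+o(t)$, then (6) and Taylor's formula give, uniformly for bounded $\xi$,

$$d(\bar x+t\xi)\le t|J\xi-p|_H+o(t).\tag{17}$$

Third, by (6) and $\rho_k\ge\rho_0$, there is $\Lambda$ such that, for small $t$, the inequality $|z_k(\bar x)-\bar y|_H\le2t$ implies $|c_k-\bar y|\le\Lambda t$.

In our subdivisions, certain *small* boxes lie within $o(t)$ of points $\bar y+tp$ with $|p|_H=1$. All other centers are farther than $\Lambda t$ from $\bar y$. The third estimate then gives $\min_k|z_k(\bar x)-\bar y|_H=t+o(t)$, and so

$$d(\bar x)=t+o(t).\tag{18}$$

*Case $m\ge2$.* Fix $0<\alpha<1-\theta$. Choose a finite $\alpha$-net $\{p_i\}$ of the unit sphere of $|\cdot|_H$, in that norm, whose projections $p_i'$ onto the last $m-1$ coordinates are distinct. A small perturbation of a finer net has this property.

Write $Y=Y_1\times Y'$. Subdivide $Y'$ into boxes of diameter at most $t^2$, and mark for each $i$ a box containing $\bar y'+tp_i'$. For small $t$ the marked boxes are distinct. Over every box of $Y'$, cut $Y_1$ at $\bar y_1\pm\sqrt t$, and divide the outer parts into intervals of length at most $\sqrt t$. Cut the middle part as follows:

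- over the $i$-th marked box, at $\bar y_1+tp_{i,1}$ and $\bar y_1+tp_{i,1}+t^2$;
- over every other box, at $\bar y_1$.

This gives one small box for each $p_i$. All other centers are at least $\sqrt t/3$ from $\bar y$, and $h=O(\sqrt t)$. If $|\xi|_M=1$, then $|J\xi|_H=1$, so (16)–(18) give

$$V_0(\bar x+t\xi)-V_0(\bar x)\ge\kappa t(1-\alpha-\theta)-o(t)>0.$$

The ellipsoid $|x-\bar x|_M<t$ therefore contains a local minimizer.

*Case $m=1$.* Choose $\xi$ with $|\xi|_M=1$ and $\Phi'(\bar x)\xi=\theta\kappa$, and put $p=J\xi$. Fix $\ell$ with $(\ell-1)|p|>\Lambda$. Take an interval of length $t^2$ centered at $\bar y-tp$, flanked by two intervals of length $2\ell t|p|$. Divide the rest of $Y$ into intervals of length at most $\sqrt t$.

Then (18) holds. By (17), $d=o(t)$ at $\bar x-t\xi$ and at $\bar x+(\ell-1)t\xi$. At both points, $V_0$ exceeds $V_0(\bar x)$ by at least $\kappa t(1-\theta)-o(t)$. A local minimizer lies between them.

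In both cases Lemma 3.1 completes the proof. $\square$

**Corollary 4.1** *At a regular point, suppose that $\nabla_xF=0$ and $\nabla_yF\notin\operatorname{range}B$. Then the conclusion of Theorem 4.3(ii) holds.*

**Proof** We have $\langle\nabla\Phi(\bar x),\xi\rangle=\langle\nabla_yF,J\xi\rangle\le\kappa|\xi|_M$. Equality for $\xi\ne0$ would make $\nabla_yF$ parallel to $HJ\xi=-B\xi$. Hence $\theta<1$. $\square$

Thus, if $m>n$ and $F$ depends only on $y$, the only regular points that can fail to be such limits are those where $\nabla_yF$ lies in the proper subspace $\operatorname{range}B$.

## 5 Examples

Let $n\le m$, $X=[-2,2]^n$, $Y=[-3,3]^m$ and

$$f(x,y)=\sum_{i=1}^mg(y_i-x_i),\qquad g(s)=-e^{-s^2/2},$$

where $x_i:=0$ for $i>n$. Then $\psi(x)=\{(x,0)\}$ is single-valued and continuous. We have $-\rho_*\le g''\le1$ with $\rho_*=2e^{-3/2}>2/5$, and $g''(\pm\sqrt3)=-\rho_*$. For every $y\in Y$, some $x\in X$ satisfies $|y_1-x_1|=\sqrt3$. Hence (4) means $\rho_k>\rho_*$, and every feasible point with $x\in\operatorname{int}X$ and $\nabla_yF\ne0$ is regular.

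**Example 5.1** Let $F=\frac12|x|^2+y_1-x_1$. Then $\Phi=\frac12|x|^2$, and every linear perturbation in $x$ has exactly one local solution. Theorems 4.1 and 4.2 apply at the origin. Fine uniform subdivisions therefore create at least $ch^{-n}$ local solutions.

**Example 5.2** Let $n=m=1$, $F=4y-3x$ and $\varepsilon=0$. Then $\Phi(x)=x$, and $(-2,-2)$ is the only local solution of (1). We show that *along every sequence of schemes with $h\to0$, every feasible point is a limit of local solutions*. This includes the worst point $(2,2)$.

Put $u_k(x)=x-z_k(x)$. For $x<x'$, write $z=z_k(x)$, $z'=z_k(x')$ and $\Delta=u_k(x')-u_k(x)$. We claim that $\Delta\ge\frac27(x'-x)$. This is clear if $z'\le z$. Otherwise the optimality conditions give

$$\rho_k(z'-z)\le g'(z-x)-g'(z'-x').$$

If $\Delta<0$, the right side is at most $\rho_*|\Delta|\le\rho_*(z'-z)$, which is impossible. It is therefore at most $\Delta$. Thus $\rho_k(x'-x-\Delta)\le\Delta$, and the claim follows.

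The constraint of $(P_0)$ is $|y-x|\le u(x):=\min_k|u_k(x)|$, and $u\le h$. For $h\le1$, the best $y$ is $x-u(x)$, with objective value $x-4u(x)$. At a center $c\in X$ we have $u(c)=0$ and $u(x)\ge\frac27|x-c|$ nearby. Since $8/7>1$, each such center is a strict local maximizer of $x-4u(x)$. A local solution lies between any two consecutive ones, which proves the assertion.

**Example 5.3** The edge condition in Theorem 4.2(i) cannot be dropped when $m=2$. Take Example 5.1 with $n=1$, $m=2$, $\rho_k=1$ and $\varepsilon=0$. For integers $l\to\infty$, cut $Y$ along $y_1\in l^{-2}\mathbb Z$ and $y_2\in l^{-1}\mathbb Z$.

Problem (5) separates by coordinates. The second coordinates $z$ of $z_k$ and $c$ of $c_k$ satisfy $|z-c|\le|g'(z)|\le|z|$, so $|z|\ge1/(4l)$. The least value $\varepsilon_l$ of $g(z)-g(0)$ is thus of exact order $l^{-2}$, and it does not depend on $x$.

The same feasible set results if we use the slack $\varepsilon_l$ and cut the second coordinate into intervals of length at most $l^{-2}$, one of them centered at $0$. That scheme has mesh $O(l^{-2})$. By Theorem 4.3(i), the origin is the only possible limit of local solutions with $x\in\operatorname{int}X$.

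## 6 Conclusions

The convergence theorem of [8] does not extend to local solutions, even when $\psi$ is a linear map. Near a regular stationary point, reducing the error to $\eta$ creates on average at least a constant times $\eta^{-n}$ strict local solutions, and this exponent is sharp. Without slack, all one can conclude about a regular limit, over all subdivisions, is $\theta\le1$, and the constant $1$ cannot be lowered.

A slack with $h^2\ll\varepsilon\ll1$ restores stationarity of regular limits, and Theorem 4.2 shows that $\varepsilon=O(h^2)$ is not enough. Alternatively, adding the original follower's KKT conditions makes a sufficiently accurate approximation locally exact under (A1). We have not treated the borderline case $\theta=1$, matrices $B$ of rank less than $n$, or points with several follower solutions.
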